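\documentclass[conference]{IEEEtran}

\usepackage{amssymb, amsmath, amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\supp}{{\rm supp}}

\onecolumn

\begin{document}

\title{On the Weight Hierarchy of Linear Locally \\ Repairable Codes: A Pigeonhole Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear $[n,k,d]$ code is an $(n,k,r)$ \emph{locally repairable code} (LRC) if each of its symbols is determined by at most $r$ others, and it is optimal if $d=n-k-\lceil k/r\rceil+2$. Hao, Xia, Chen and Fu proved a Singleton-like bound on all \emph{generalized Hamming weights} (GHWs) of an LRC, and showed that an optimal LRC with $r\mid k$ meets this bound at every index. We give a simpler proof of both statements. Shortening a subcode of minimum support once shows that the weight hierarchy never contains $r+1$ consecutive integers, and the pigeonhole principle does the rest. The argument needs no dual code, no iterative choice of repair sets and no case analysis. The same count gives their lower bound for optimal LRCs with $r\nmid k$, and their results on the duals of optimal LRCs are then read off by Wei's duality. It suffices throughout that the symbols of one information set have locality $r$.
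\end{abstract}

\section{Introduction}
Locally repairable codes allow a lost symbol to be rebuilt from a few surviving ones. Let $\C$ be a $q$-ary $[n,k,d]$ linear code with $k\ge 1$, let $r\ge 1$, and write $[n]=\{1,\dots,n\}$. We call $\C$ an $(n,k,r)$ LRC if each coordinate $x$ has a \emph{repair set} $R_x\subseteq [n]\setminus\{x\}$, with $|R_x|\le r$, such that the symbols of a codeword on $R_x$ determine its symbol at $x$. Comparison with the zero codeword shows that
\begin{equation}\label{locality}
\mbox{a codeword which vanishes on $R_x$ also vanishes at $x$.}
\end{equation}
Gopalan \emph{et al.} \cite{Gopalan} proved the Singleton-like bound
\begin{equation}\label{singleton-like}
d\le n-k-\left\lceil \frac{k}{r}\right\rceil+2 .
\end{equation}
An LRC is \emph{optimal} if equality holds in (\ref{singleton-like}). The codes of Tamo and Barg \cite{Tamo} provide many examples.

The \emph{support} $\supp(\D)$ of a linear subcode $\D\subseteq\C$ consists of the coordinates at which some word of $\D$ is nonzero. Following Wei \cite{Wei}, the $i$-th GHW of $\C$ is
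\begin{equation*}
d_i=\min\{|\supp(\D)| : \D\subseteq\C,\ \dim(\D)=i\},\qquad 1\le i\le k .
\end{equation*}
Thus $d_1=d$, $d_k\le n$, and a subcode of dimension at least $i$ has support of size at least $d_i$. The set $\{d_1,\dots,d_k\}$ is the \emph{weight hierarchy} of $\C$, and the other elements of $[n]$ are its \emph{gap numbers}. The GHWs of the dual code $\C^{\bot}$ are written $d_i^{\bot}$.

GHWs and gap numbers were applied to codes with locality by Prakash \emph{et al.} \cite{Prakash}, and the GHWs of special families of LRCs were examined in \cite{Ballico}, \cite{Lalitha}. Hao, Xia, Chen and Fu \cite{Hao} treated arbitrary LRCs. Their main result \cite[Theorems 1 and 3]{Hao} is that every $(n,k,r)$ LRC satisfies
\begin{equation}\label{main-bound}
d_i\le n-k-\left\lceil \frac{k-i+1}{r}\right\rceil+i+1,\qquad 1\le i\le k,
\end{equation}
with equality for all $i$ if the code is optimal and $r\mid k$. They also found the dual hierarchy in that case, and lower bounds for optimal LRCs with $r\nmid k$. Their proofs rest on six lemmas about $\C^{\bot}$, including a greedy selection of parity checks and two inductions on gap numbers, and return to $\C$ through Wei's duality theorem. Munuera, Ten\'orio and Torres \cite[Theorem 4]{Munuera} proved the inequality (\ref{main-bound}) without duality. They accumulate repair sets as in \cite{Gopalan} until a target rank is reached, and treat separately the case where the last set overshoots. That theorem does not address equality. The inequality is also derived in \cite[Corollary 5.15]{Gruica}, and both statements were extended to $(r,\delta)$ locality in \cite{HaoChen}.

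In this paper, we deduce both (\ref{main-bound}) and the equality statement from one fact, which has a direct proof of a few lines:
\begin{center}
\emph{the weight hierarchy of an $(n,k,r)$ LRC contains no $r+1$ consecutive integers.}
\end{center}
For an optimal LRC with $r\mid k$, only $k/r-1$ gap numbers lie between $d$ and $n$. They must cut the $k$ weights into pieces of size at most $r$, and there is just one way to do so.

Theorems \ref{thm-upper}--\ref{thm-lower} below are results of \cite{Hao}, and our contribution is the shorter route to them. Its ingredients have the following precedents. Shortening a subcode of minimum support is Wei's proof that the GHWs increase \cite{Wei}. That fixing a repair set fixes one more symbol at no cost is the idea behind the bounds in \cite{Gopalan}, \cite{Cadambe}, and the fact that locality survives shortening is used in \cite{Agarwal}. For the top $r+1$ weights of a code with $d_k=n$, the fact displayed above is the inequality $d_{k-r}\le n-r-1$ of \cite[Proposition 6(c)]{Munuera}. The closest earlier statement is \cite[Lemma 2]{Hao}, namely $d_{i+1}^{\bot}\le d_i^{\bot}+r+1$ for $1\le i\le\lfloor k/r\rfloor$, which in that range is the image of the same fact under Wei's duality. The saving comes from proving the fact on $\C$ itself, for the whole hierarchy, and observing that nothing else is needed. No cited result is assumed in our proofs.

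Section \ref{sec:upper} proves this fact and the bound (\ref{main-bound}). Section \ref{sec:optimal} deals with optimal LRCs and their duals. Section \ref{sec:other} adapts the argument to two other notions of locality, and Section \ref{sec:conclusion} sums up.

\section{The Upper Bound on the GHWs of General LRCs}\label{sec:upper}
This section contains the shortening argument and its first consequence.

\begin{Lemma}\label{lemma-run}
Let $\C$ be an $(n,k,r)$ LRC. Then $d_1<d_2<\dots<d_k$, and no $r+1$ of these numbers are consecutive integers.
\end{Lemma}

\begin{proof}
Let $\D$ be a subcode of dimension $j$ whose support $S$ has size $d_j$. If $T\subseteq S$ has size $t<j$, the words of $\D$ that vanish on $T$ form a subcode of dimension at least $j-t$ with support in $S\setminus T$. Hence $d_{j-t}\le d_j-t$, and $t=1$ gives the first claim.

For $j>r$, pick $x\in S$ and take $T=R_x\cap S$, so that $t\le r<j$. The words in question vanish on $T$ and outside $S$, hence on all of $R_x$. By (\ref{locality}) they also vanish at $x\in S\setminus T$. Therefore $d_{j-t}\le d_j-t-1$, so $d_{j-r},\dots,d_j$ are not consecutive integers.
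\end{proof}

\smallskip
A \emph{run} is a maximal set of consecutive integers in the weight hierarchy. Successive runs are separated by at least one gap number, and by Lemma \ref{lemma-run} each run has at most $r$ elements.

\begin{Theorem}[{\cite[Theorem 1]{Hao}}]\label{thm-upper}
Every $(n,k,r)$ LRC satisfies the bound (\ref{main-bound}).
\end{Theorem}

\begin{proof}
For $1\le i\le j\le k$, the weights $d_i,\dots,d_j$ meet at least $\lceil (j-i+1)/r\rceil$ runs. Counting the gap numbers between these runs gives
\begin{equation}\label{spread}
d_j-d_i\ \ge\ (j-i)+\left\lceil\frac{j-i+1}{r}\right\rceil-1 .
\end{equation}
Now take $j=k$ and use $d_k\le n$.
\end{proof}

\begin{Remark}
The case $i=1$ is (\ref{singleton-like}), which has thus been proved along the way.
\end{Remark}

\section{The GHWs of Optimal LRCs and Their Duals}\label{sec:optimal}
In this section $\C$ is optimal and $m=\lceil k/r\rceil$, so that $d=n-k-m+2$. The interval $\{d,\dots,n\}$ then has $k+m-1$ elements. These are the $k$ weights and exactly $m-1$ gap numbers.

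\subsection{The Exact Weight Hierarchy When $r\mid k$}

\begin{Theorem}[{\cite[Theorem 3]{Hao}}]\label{thm-main}
Let $\C$ be an optimal $(n,k,r)$ LRC with $r\mid k$. Then
\begin{equation}\label{hierarchy}
d_i=n-k-\left\lceil\frac{k-i+1}{r}\right\rceil+i+1,\qquad 1\le i\le k .
\end{equation}
\end{Theorem}

\begin{proof}
The $m-1$ gap numbers in $\{d,\dots,n\}$ cut the $k=mr$ weights into at most $m$ runs, each of size at most $r$. So there are exactly $m$ runs, each of size $r$, with a single gap number between successive ones. The first run starts at $d$, whence
\begin{equation*}
d_i=d+(i-1)+\left\lfloor\frac{i-1}{r}\right\rfloor .
\end{equation*}
This is (\ref{hierarchy}), because $d=n-k-m+2$ and $\lceil (k-i+1)/r\rceil=m-\lfloor (i-1)/r\rfloor$.
\end{proof}

\smallskip
The main result is now proved. To translate it into a statement about $\C^{\bot}$ we use Wei's duality theorem, which has nothing to do with locality. For completeness we include its standard proof by dimension/length profiles \cite{Forney}.

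\begin{Lemma}[Wei \cite{Wei}]\label{lemma-wei}
For any $[n,k]$ linear code $\C$, the GHWs of $\C^{\bot}$ are the numbers $n+1-g$, where $g$ ranges over the gap numbers of $\C$.
\end{Lemma}

\begin{proof}
For $0\le s\le n$, let $f(s)$ be the largest dimension of a subcode of $\C$ supported within some $s$ coordinates. This is the number of $i$ with $d_i\le s$. Define $f^{\bot}$ in the same way for $\C^{\bot}$. Suppose that the columns of a generator matrix of $\C$ outside an $s$-set $S$ have rank $\rho$. The words of $\C$ supported in $S$ form a space of dimension $k-\rho$, and the words of $\C^{\bot}$ supported outside $S$ form a space of dimension $n-s-\rho$. Maximizing over $S$ gives $f^{\bot}(n-s)=f(s)+n-s-k$. Hence, for $s\in[n]$,
\begin{equation*}
\big(f(s)-f(s-1)\big)+\big(f^{\bot}(n+1-s)-f^{\bot}(n-s)\big)=1 .
\end{equation*}
The first term counts the $i$ with $d_i=s$, and the second counts the $i$ with $d_i^{\bot}=n+1-s$.
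\end{proof}

\begin{Theorem}[{\cite[Theorem 2]{Hao}}]\label{thm-dual}
Let $\C$ be an optimal $(n,k,r)$ LRC with $r\mid k$. Then
\begin{equation*}
d_i^{\bot}=
\begin{cases}
i(r+1), & 1\le i\le k/r,\\
k+i, & k/r<i\le n-k .
\end{cases}
\end{equation*}
\end{Theorem}

\begin{proof}
By Theorem \ref{thm-main}, the gap numbers of $\C$ in decreasing order are $n+1-i(r+1)$ for $1\le i<m$, followed by $d-1,\dots,1$. Here $d\ge2$ by (\ref{locality}). Lemma \ref{lemma-wei} turns them into $i(r+1)$ for $1\le i<m$, followed by $k+m,\dots,n$. Finally, $k+m=m(r+1)$.
\end{proof}

\begin{Example}
The optimal $(9,4,2)$ LRC in \cite{Tamo} has $d=5$. Four of the numbers $5,\dots,9$ are weights and no three weights are consecutive, so the hierarchy is $\{5,6,8,9\}$. The gap numbers $7,4,3,2,1$ give the dual hierarchy $\{3,6,7,8,9\}$.
\end{Example}

\subsection{Lower Bounds Without the Divisibility Condition}

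\begin{Theorem}[{\cite[Theorem 4 and Lemma 5]{Hao}}]\label{thm-lower}
Let $\C$ be an optimal $(n,k,r)$ LRC and $m=\lceil k/r\rceil$. Then
\begin{equation}\label{lower}
d_i\ge n-k-\left\lceil\frac{mr-i+1}{r}\right\rceil+i+1,\qquad 1\le i\le k .
\end{equation}
Moreover, $d_i^{\bot}\ge i(r+1)-mr+k$ for $1\le i<m$, and $d_i^{\bot}=k+i$ for $m\le i\le n-k$.
\end{Theorem}

\begin{proof}
Applied to the indices $1$ and $i$, inequality (\ref{spread}) gives $d_i\ge d+i+\lceil i/r\rceil-2$. This is (\ref{lower}), because $\lceil (mr-i+1)/r\rceil=m+1-\lceil i/r\rceil$.

Let $g$ be the $i$-th largest gap number, and let $w$ be the number of weights below it. Then $\{g,\dots,n\}$ consists of $i$ gap numbers and $k-w$ weights, so Lemma \ref{lemma-wei} gives $d_i^{\bot}=n+1-g=k+i-w$. If $i\ge m$, then $g<d$ and $w=0$. If $i<m$, then $m-1-i$ gap numbers lie strictly between $d$ and $g$. The weights below $g$ therefore form at most $m-i$ runs, and $w\le (m-i)r$.
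\end{proof}

\section{The GHWs Under Other Notions of Locality}\label{sec:other}
Locality entered Lemma \ref{lemma-run} at a single coordinate $x$ of $S$. This makes two variants immediate.

\begin{Remark}
Suppose that only the coordinates of one information set have repair sets of size at most $r$, as in \cite{Gopalan}. The support of every nonzero codeword meets that information set. So $x$ can be chosen there in the proof of Lemma \ref{lemma-run}, and $d\ge 2$ still follows from (\ref{locality}). Theorems \ref{thm-upper}--\ref{thm-lower} therefore hold for such codes with the same proofs.
\end{Remark}

\begin{Remark}
Let $\delta\ge2$ and let $\C$ have $(r,\delta)$ locality \cite{Prakash}, the setting of \cite{HaoChen}. This means that each coordinate $x$ lies in a set $G_x$ of size at most $r+\delta-1$ on which every codeword has weight $0$ or at least $\delta$. In the proof of Lemma \ref{lemma-run} we then have $|G_x\cap S|\ge\delta$. Let $T$ consist of all but $\delta-1$ elements of $G_x\cap S$. Then $t\le r$, and a word of $\D$ that vanishes on $T$ vanishes on $G_x$, so $d_{j-t}\le d_j-t-(\delta-1)$. Thus at least $\delta-1$ gap numbers lie between $d_{j-r}$ and $d_j$ for each $j>r$, and
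\begin{equation*}
d+i-1+(\delta-1)\left\lfloor\frac{i-1}{r}\right\rfloor\ \le\ d_i\ \le\ n-k+i-(\delta-1)\left\lfloor\frac{k-i}{r}\right\rfloor,\qquad 1\le i\le k .
\end{equation*}
If $r\mid k$, the two floors add up to $k/r-1$. If in addition $d=n-k+1-(k/r-1)(\delta-1)$, the two bounds coincide and determine the hierarchy.
\end{Remark}

\section{Conclusions}\label{sec:conclusion}
One shortening step shows that the runs in the weight hierarchy of a linear code with locality $r$ have size at most $r$. Counting runs then gives the generalized Singleton-like bound of Hao, Xia, Chen and Fu, the full hierarchy of optimal LRCs with $r\mid k$, and the lower bound for the remaining optimal LRCs. Duality is needed only for the statements that concern the dual code.

\end{document}
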